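# The Convergence Time of Discrete Gossip Coverage: Sharp Bounds and a Faster Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durham, Carli, Frasca, and Bullo proved that their gossip algorithm for dividing a graph among mobile robots almost surely reaches a pairwise-optimal partition in finite time. We determine how long this takes. Consider graphs with at most $n$ vertices, unit edge lengths, and positive integer vertex priorities of total at most $\Phi$. Fix the motion and communication parameters, together with simple conventions for ties and interrupted trips. We prove that the expected convergence time is $O(n^5\Phi)$ for every team size and initial partition. For $n\le\Phi\le 2^{n^{1/10}}$, this order is attained on planar occupancy grids. In particular, the worst case for uniform priorities is $\Theta(n^6)$. We then give a protocol which uses the same partitioning rule, sends the whole partition in its messages, and converges in expected time $O(n^2\Phi)$. In the same range of $\Phi$, this is optimal among algorithms which use that rule and keep robots in their own territories. Finally, for edge lengths given in binary, finding a pairwise-optimal partition is PLS-complete.

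## I. Introduction

A team of robots serving a building or a campus can shorten its response time by giving each member a territory. When radios have short range, territories must be negotiated by two robots at a time, whenever they happen to meet. An operator needs to know both that these negotiations end and when.

The Discrete Gossip Coverage Algorithm of Durham, Carli, Frasca, and Bullo [1] comes with the first guarantee. This paper supplies the second. We measure physical time, so the analysis must account for the number of territory exchanges and for the travel and waiting between them.

### Literature Review

Distributed coverage control grew out of Lloyd's method [2], [3], and a gossip version for convex domains appears in [4]. The algorithm of [1] works on arbitrary graphs. Its main theorem states that the territories stay connected and almost surely become pairwise-optimal in finite time. The meeting probability used in that proof can be exponentially small in the number of vertices, so it gives no polynomial time bound. The regret analysis of Wei, McDonald, and Srivastava [5] uses the fact that the expected convergence time is finite. We know of no earlier polynomial bound or matching lower bound for this algorithm.

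Other work improves the quality of the final configuration by coordinating more than two robots [6], [7]. In [6], an improvement threshold also gives a polynomial number of iterations, but neighboring robots are assumed able to communicate without first meeting.

The complexity of local search is studied through the class PLS [8]. Single-swap search for facility location and discrete $k$-means is PLS-complete [9], and Lloyd's method can take exponentially many steps in the plane [10]. Chains of doubling gadgets give Boolean instances on which every improving sequence is exponentially long [11]–[13].

Our lower bound borrows this doubling idea, the energy function of Hopfield networks [14], and the request–acknowledge handshake of asynchronous circuits [15]. The additional difficulty is to realize a counter by territories in a planar grid while losing only a constant factor in the number of steps. Our faster protocol uses Raymond's method of passing a privilege along a tree [16].

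### Statement of Contributions

This paper makes three contributions. The first two concern unit edge lengths, integer priorities, and fixed robot parameters.

First, we replace the finite-time conclusion of [1] by an expected time of $O(n^5\Phi)$, with an exponential tail. For $n\le\Phi\le2^{n^{1/10}}$, we show that this order is attained on occupancy grids, the environments used in the experiments of [1].

Second, we show that scheduling the meetings, at the price of longer messages, reduces the expected time to $O(n^2\Phi)$. In the same range, no algorithm which uses the same partitioning rule and keeps robots in their territories has a better worst-case order.

Third, we show that finding a pairwise-optimal partition is PLS-complete when edge lengths are given in binary.

### Paper Structure and Notation

Section II recalls the coverage problem, and Section III states the model and our results. Section IV proves the upper bounds, Section V constructs the worst-case environments, and Section VI concludes. The appendices contain two lemmas on meeting times, the grid layout, and the hardness proof.

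We write $|A|$ for the size of a set $A$, and $\mathbb P$ and $\mathbb E$ for probability and expectation.

## II. Preliminaries

### A. Partitions of Graphs

The environment is a connected undirected graph $G$ whose vertex set $Q$ has at most $n$ elements. Edge lengths are positive and at most $w$. Each vertex $q$ has a priority $\phi(q)>0$, and the *mass* of a set is its total priority. An *occupancy grid* is a finite connected induced subgraph of $\mathbb Z^2$ with unit edge lengths.

For $A\subset Q$, let $d_A$ denote distance in the subgraph induced by $A$. A *partition* $P=(P_1,\dots,P_N)$ divides $Q$ into nonempty connected regions, one for each of $N$ robots.

### B. Cost Functions and Optimal Partitions

For a connected set $A$ and a vertex $h\in A$, define
$$
\mathcal H_{\rm one}(h;A)=\sum_{q\in A}\phi(q)\,d_A(h,q).
$$
A minimizing $h$ is a *centroid* of $A$, and the minimum is denoted by $\mathcal H(A)$. The cost of a partition is $\mathcal H(P)=\sum_i\mathcal H(P_i)$. This is the expected-distance cost of [1] multiplied by the mass of $Q$. For $a,b\in U\subset Q$, let
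$$
F_U(a,b)=\sum_{q\in U}\phi(q)\min\{d_U(a,q),d_U(b,q)\}.
$$

**Definition II.1 (Pairwise-optimal Partition [1]).** A partition is *pairwise-optimal* if $\mathcal H(P_i)+\mathcal H(P_j)=\min_{a,b}F_{P_i\cup P_j}(a,b)$ whenever $P_i$ and $P_j$ are adjacent, that is, joined by an edge.

## III. Models, Problem Formulation, and Main Results

### A. Robot Network Model

We use the model of [1]. Each robot knows $G$, its position, and its identifier in $\{1,\dots,N\}$, and it travels along edges at speed $v$. The communication range $r$ exceeds every edge length. While two robots are at graph distance less than $r$, they communicate at the times of a Poisson process of intensity $\lambda$. These processes and the random choices of the robots are independent. Each robot starts at a vertex of its region.

### B. The Discrete Gossip Coverage Algorithm

The algorithm of [1] has two parts.

**Random Destination & Wait Motion Protocol.** Robot $i$ repeatedly draws a uniform vertex of $P_i$, travels there by a shortest path in $P_i$, and waits for a time $\tau>0$.

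**Pairwise Partitioning Rule.** When robots $i<j$ communicate, they set $U=P_i\cup P_j$ and scan all pairs of vertices for the first minimizer $(a,b)$ of $F_U$. If $F_U(a,b)<\mathcal H(P_i)+\mathcal H(P_j)$, their new regions are
$$
W_a=\{q\in U: d_U(q,a)\le d_U(q,b)\},\qquad W_b=U\setminus W_a .
$$

An application of the rule which changes the partition is an *exchange*. We fix two details which [1] does not fully specify. Pairs are scanned in lexicographic order. A robot whose region changes abandons its current trip or wait, takes a shortest route in $G$ to a vertex of its new region, and draws a new destination there.

As shown in [1], shortest paths in $U$ from $W_a$ to $a$ stay in $W_a$, and likewise for $b$. Hence both sets are connected, and $F_U(a,b)=\mathcal H_{\rm one}(a;W_a)+\mathcal H_{\rm one}(b;W_b)$. This gives the following facts.

**Proposition III.1 (Properties of the Rule [1]).** *The rule leaves non-adjacent regions unchanged. For adjacent regions, it returns a cheapest division of $U$ into two connected sets. Every exchange strictly decreases $\mathcal H$, and a partition admits no exchange if and only if it is pairwise-optimal.*

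### C. Problem Statement

Let $T$ be the first time at which the partition is pairwise-optimal. For integers $\Phi\ge n$, let $\mathcal I(n,\Phi)$ be the class of instances with at most $n$ vertices, unit edge lengths, and positive integer priorities of total at most $\Phi$. The team size and initial partition are arbitrary. We seek the worst-case order of $\mathbb E[T]$ on this class. Constants in the results may depend on $v,\tau,r,\lambda$, and on nothing else.

We also compare with other ways of arranging meetings. An algorithm is *confined* if it changes regions only through the Pairwise Partitioning Rule, and a robot is outside its region only while returning to it by a shortest route after an exchange. The algorithm of [1] is confined.

### D. Convergence Properties

Set $R=\tau+2nw/v$ and $\kappa=1+\lceil 2w/(v\tau)\rceil$, and define
$$
\Delta=(3n^3+n\kappa^2+2)R,\qquad \alpha=\frac{1-e^{-\lambda\tau/2}}{44\,\kappa}.
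$$

**Theorem III.2 (Convergence Time).** *Run the Discrete Gossip Coverage Algorithm on any instance, and let $X$ be a deterministic upper bound on the number of exchanges. Then, for every $s>0$,*
$$
\mathbb E[T]\le \frac{X\Delta}{\alpha},\qquad
\mathbb P\Big[T>\Delta\Big\lceil \frac{2X+8s}{\alpha}\Big\rceil\Big]\le e^{-s}.
$$
*If lengths and priorities are integers and the total priority is at most $\Phi$, one may take $X=nw\Phi$. In particular, $\mathbb E[T]=O(n^5\Phi)$ on $\mathcal I(n,\Phi)$.*

The number of partitions is always an admissible $X$, so this theorem contains the convergence statement of [1].

**Theorem III.3 (Sharpness).** *For all sufficiently large $n$ and all integers $\Phi$ with $n\le\Phi\le2^{n^{1/10}}$, the class $\mathcal I(n,\Phi)$ contains an occupancy grid instance with $O(\log\Phi)$ robots on which:*

1. *every sequence of exchanges which reaches a pairwise-optimal partition has length $\Omega(n\Phi)$;*
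2. *every confined algorithm has $T=\Omega(n^2\Phi)$; and*
3. *the Discrete Gossip Coverage Algorithm has $\mathbb E[T]=\Omega(n^5\Phi)$.*

*When $\Phi=n$, all priorities in this instance equal one.*

Thus, with unit lengths and priorities, the worst case is $\Theta(n^2)$ exchanges and $\Theta(n^6)$ expected time.

### E. The Baton Protocol

The bound in statement 2 can be attained. One robot, initially robot 1, holds a *baton*, and the other robots are recruited one at a time. Until it is recruited, a robot repeats a depth-first tour of its region, pausing for time $\tau$ at each vertex.

The recruited robots, including the holder, form a tree rooted at the holder. Each one other than the holder has a *post*, which is an edge from its region to its parent's region, and it waits at its own end of this edge. The baton records all recruited regions and posts.

The holder *visits* a child by walking to the other end of the child's post and waiting until they communicate there. It *passes* the baton by visiting a child, handing the baton over, and adopting the same edge as its own post. Successive passes bring the baton to any recruited robot.

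**Baton Protocol.**

1. While some edge $(a,b)$ joins a recruited region $P_i$ to an unrecruited region $P_j$, bring the baton to $i$. Robot $i$ waits at $a$ until it communicates with $j$, and recruits $j$ with post $(a,b)$.
2. While some pair $i,j$ admits an exchange:
   - Bring the baton to $i$, and from there to the parent of $j$.
   - The holder visits $j$ and gives it a new post leading to $P_i$.
   - Bring the baton back to $i$, which visits $j$. They apply the Pairwise Partitioning Rule.
   - Robot $j$ takes a post between the two new regions. Every other post is kept, and the owner of its far end becomes the parent.

The rule is applied at no other communication.

**Theorem III.4 (Optimal Confined Protocol).** *The Baton Protocol is confined and satisfies $\mathbb E[T]=O(n^2\Phi)$ on $\mathcal I(n,\Phi)$.*

**Remark III.5 (Message Size).** The baton holds $O(n)$ identifiers, whereas a message in [1] describes one region.

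### F. Complexity Properties

With lengths given in binary, even a centralized computation faces an obstacle. The following result is proved in Appendix D.

**Proposition III.6 (Hardness).** *Given $N$ and a graph with integer lengths and priorities written in binary, finding a pairwise-optimal partition is PLS-complete.*

## IV. Convergence Proofs

Theorem III.2 rests on the following estimate, proved in Appendix A. Long-run frequencies alone do not give it, because waiting times are deterministic and two robots may visit a common border out of phase.

**Lemma IV.1 (Fast Meetings).** *Hold the partition fixed, and let $P_i,P_j$ be adjacent with $|P_i|\ge2$. From any state of their motion, robots $i$ and $j$ communicate within time $\Delta$ with probability at least $\alpha$.*

*Proof of Theorem III.2.* Suppose that the partition at time $t$ is not pairwise-optimal. Some adjacent pair admits an exchange, and its regions are not both singletons. Compare the algorithm with a copy in which all exchanges after time $t$ are suppressed. The two processes agree until the first exchange. By Lemma IV.1, an exchange therefore occurs in $(t,t+\Delta]$ with conditional probability at least $\alpha$.

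It follows that $\lceil T/\Delta\rceil$ is stochastically dominated by the number of independent trials of success probability $\alpha$ needed for $\lfloor X\rfloor$ successes. This bounds the mean. The tail bound follows because a binomial variable of mean $\mu\ge2X+8s$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

For integer data, $\mathcal H$ is an integer in $[0,nw\Phi]$ which decreases at every exchange. For $w=1$, we have $\Delta=O(n^4)$ and $\alpha=\Omega(1)$. ∎

*Proof of Theorem III.4.* Passing and recruiting preserve the tree. In step 2, moving the baton from $i$ to the parent of $j$ does not change the descendants of $j$. These do not include $i$, so attaching $j$ to $i$ creates no cycle. After the exchange, $i$ is the root, $j$ is its child, and each of their other former children is attached to one of them. Thus the protocol is well defined, and it is confined by construction.

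Once the child is in place, a visit by robot $h$ takes expected time at most $|P_h|/v+1/\lambda$. The regions along a path in the tree are disjoint, so moving the baton to any robot takes expected time $O(n)$.

An iteration of either step involves a bounded number of such moves and a bounded number of other walks of length $O(n)$. During recruitment, each tour of $j$ takes time $O(n)$ and produces a communication with probability at least $1-e^{-\lambda\tau}$. Hence every iteration has conditional expected duration $O(n)$. There are at most $N+n\Phi$ iterations. ∎

## V. Worst-case Environments

This section proves Theorem III.3. We first design a network of binary variables which counts to $2^k$ using coefficients of size $O(2^k)$. We then represent each variable by a piece of territory which two robots trade. The variable which changes most often is placed in the middle of a long corridor.

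Let $K$ be a large absolute constant, and put
$$
n_0=n/K^4,\qquad \Phi_0=\Phi/K^4,\qquad k=\lfloor\log_2(n_0\Phi_0)\rfloor .
$$
Then $k=O(n^{1/10})$. Until $K$ is fixed in Section V-D, implied constants are independent of $K$, and $n$ is large in terms of $K$. For $0\le j\le k$, define
$$
\mu_j=1+\min\{j,k-j\},\qquad \epsilon_j=2^j/\mu_j^2 .
$$
Note that $\sum_j\mu_j^{-2}=O(1)$ and $\frac12\le\epsilon_{j+1}/\epsilon_j\le8$.

### A. A Counting Network

A network has variables $x_e\in\{-1,+1\}$, symmetric couplings $J_{eg}$, and biases $\theta_e$. The *field* of $e$ is $f_e=\theta_e+\sum_gJ_{eg}x_g$, and *updating* $e$ sets $x_e=\operatorname{sign}f_e$. Flipping $x_e$ changes the energy
$$
\mathcal E(x)=-\sum_{\{e,g\}}J_{eg}x_ex_g-\sum_e\theta_ex_e
$$
by $2x_ef_e$. In this subsection we identify a variable with its value.

Our variables are *gates* and *wires*. Level $0$ has gates $y_0,c_0,a_0$. Level $j\ge1$ has gates $y_j,c_j,a_j$ and $p_j^\sigma,u_j^\sigma$ for $\sigma=\pm1$. A flip of $y_j$ is a request, which a flip of $a_j$ acknowledges.

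The table below gives the *drive* of each gate. Each occurrence of $\hat g$ in the drive of a gate $h$ denotes a separate wire, with tail $g$, head $h$, and the level of $g$. If its coefficient is $b$ and its level is $j$, the wire has coupling $b$ with $h$, coupling $|b|+\epsilon_j$ with $g$, and no bias.

The field of a gate is its drive plus the terms from its outgoing wires. Its *load* $\Lambda$ is the sum of its couplings with those wires. In each row, $\Lambda$ and $\epsilon$ are the load and the $\epsilon_j$ of that row's gate.

| Gate | Drive |
|---|---|
| $y_k$ | $\Lambda+\epsilon$ |
| $y_j$, $j<k$ | $(\Lambda+\epsilon)(\hat p_{j+1}^{+}+\hat p_{j+1}^{-}-1)$ |
| $p_j^\sigma$ | $\sigma\Lambda\hat y_j-\epsilon a_{j-1}$ |
| $u_j^\sigma$ | $(\Lambda+\epsilon)\hat p_j^\sigma+\epsilon a_{j-1}+\epsilon$ |
| $c_j$, $j\ge1$ | $(\Lambda+\epsilon)(\hat u_j^+-\hat u_j^-)/2$ |
| $c_0$ | $(\Lambda+\epsilon)\hat y_0$ |
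| $a_j$ | $33\epsilon\hat c_j+\epsilon_{j+1}\sum_\sigma(u_{j+1}^\sigma-p_{j+1}^\sigma)$ |

The last sum is omitted for $j=k$. The wires form no directed cycle, so the table determines the loads:
$$
\Lambda(a_j)=0,\quad \Lambda(c_j)=34\epsilon_j,\quad \Lambda(u_j^\sigma)=18.5\epsilon_j,\quad \Lambda(y_0)=36\epsilon_0,
$$
$$
\Lambda(p_j^\sigma)=\Lambda(y_{j-1})+\epsilon_{j-1}+21.5\epsilon_j,\qquad \Lambda(y_j)=2\Lambda(p_j^\sigma)+2\epsilon_j .
$$
Hence $\Lambda(y_j)\le2\Lambda(y_{j-1})+49\epsilon_j$. Dividing by $2^j$ and summing shows that **all couplings and biases at level $j$ are $O(2^j)$**.

The table gives the following update rules. Whenever one of them applies to a variable of level $j$, its field has magnitude at least $\epsilon_j$.

- **(R1)** A wire copies its tail. The gates $c_0$ and $a_j$ copy their incoming wire, the latter because $33\epsilon_j-4\epsilon_{j+1}\ge\epsilon_j$. The gate $y_k$ becomes $+1$. For $j<k$, the gate $y_j$ becomes $+1$ if both incoming wires are $+1$, and $-1$ otherwise.
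- **(R2)** The gate $p_j^\sigma$ becomes $s$ if $\sigma\hat y_j=s$ and $a_{j-1}=-s$. The gate $u_j^\sigma$ becomes $+1$ if $\hat p_j^\sigma=+1$, and $-1$ if $\hat p_j^\sigma=a_{j-1}=-1$. For $j\ge1$, the gate $c_j$ becomes $\sigma$ if $\hat u_j^\sigma=+1$ and $\hat u_j^{-\sigma}=-1$.
- **(R3)** In all other cases the drive has magnitude at most $\Lambda-\epsilon$, so the gate keeps its value if all its outgoing wires agree with it. A gate $p_j^\sigma$ also keeps its value if its drive has the sign of that value and one outgoing wire agrees with it. Indeed, if that wire has coupling $J$, the field in the direction of the value is at least $2J-\epsilon\ge\epsilon$.

*Block $j$* consists of levels $0,\dots,j$. It is *at rest in state $s$* if its wires agree with their tails, $y_j=c_j=a_j=s$, and, for $j\ge1$, we have $p_j^\sigma=u_j^\sigma=\sigma s$ with block $j-1$ at rest in state $-1$. Write $z$ for the wire $\hat y_0$. A *round* consists of flips of $y_0,z,c_0,\hat c_0,a_0$, in this order.

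**Lemma V.1 (Doubling).** *Start with block $k$ at rest in state $-1$, and update the variables in any order in which each appears infinitely often. The flips at level $0$ form exactly $2^k$ successive rounds. At all times, every field at level $j$ has magnitude at least $\epsilon_j$.*

*Proof.* By the rules, a block $j$ at rest stays at rest while $y_j$ is unchanged. We prove the following claim by induction. Suppose that block $j$ is at rest in state $-\sigma$, and that $y_j$ flips to $\sigma$ and stays there until $a_j$ flips. Then $a_j$ does flip, and at that moment the block is at rest in state $\sigma$ and $2^j$ rounds have occurred.

For $j=0$ this is (R1). For $j\ge1$, the gates $p_j^\sigma,u_j^\sigma$ start at $-1$, and $p_j^{-\sigma},u_j^{-\sigma}$ start at $+1$. There are three stages.

*Stage 1: $a_{j-1}=-1$.* The gates $p_j^{-\sigma}$, $u_j^{-\sigma}$, and $c_j$ keep their values. Once its incoming wire is updated, $p_j^\sigma$ rises. Then its wire to $y_{j-1}$ rises, and so does $y_{j-1}$. By induction, block $j-1$ performs $2^{j-1}$ rounds and comes to rest when $a_{j-1}$ rises.

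*Stage 2: $a_{j-1}=+1$.* By (R3), $p_j^\sigma$ stays at $+1$, since its wire to $y_{j-1}$ agrees with it. The gates $u_j^{-\sigma}$ and $c_j$ still keep their values. Once its incoming wire is updated, $p_j^{-\sigma}$ falls. Then its wire to $y_{j-1}$ falls, and so does $y_{j-1}$. Block $j-1$ performs another $2^{j-1}$ rounds and comes to rest when $a_{j-1}$ falls.

*Stage 3: $a_{j-1}=-1$.* The gate $p_j^\sigma$ stays at $+1$ by (R2), and $p_j^{-\sigma}$ stays at $-1$ by (R3). Thus block $j-1$ remains at rest. Once its incoming wire is updated, $u_j^{-\sigma}$ falls.

Throughout these stages, $u_j^\sigma$ stays at $-1$ until its incoming wire rises, and then it rises permanently. The gate $c_j$ can flip only after both gates $u_j^\pm$ and their outgoing wires have flipped. It then does so, followed by $\hat c_j$ and $a_j$. Every wire of the block now agrees with its tail, which proves the claim.

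Every state described is covered by (R1)–(R3), which gives the bound on the fields. Finally, $y_k$ flips exactly once. ∎

### B. The Robot Graph

Form a graph on the gates, with an edge for each wire and for each direct coupling between two gates. Place
$$
y_j,\ p_j^\sigma,\ u_j^\sigma,\ c_j,\ a_j\quad\text{at}\quad 4^j(0,1),\ 4^j(\sigma,0),\ 4^j(\sigma,-1),\ 4^j(0,-1),\ 4^j(0,-2).
$$
Straight edges give a plane drawing made of nested hexagons. Label each wire edge by its wire, and label the edge from $a_{j-1}$ to $p_j^\sigma$ or $u_j^\sigma$ by the latter gate.

Next, split each gate $y_j,c_j,a_j$ into two vertices joined by an edge labeled with that gate. For $y_j$ and $c_j$, one vertex takes the incoming wires and the other takes the outgoing wires. For $a_j$, one vertex takes the edges to $u_{j+1}^\pm$, if any, and the other takes the rest. Each group is consecutive in the drawing, so planarity is preserved.

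The result is a simple plane graph with $10k+6$ vertices and maximum degree four. **Its vertices are the robots and its edges are the variables.** The *master* of a robot is the gate from which it came, and the robot has the level of its master. The master labels one edge at the robot and is coupled to the variables on the other edges. Every nonzero coupling arises in this way exactly once.

Degree four occurs only at the robots of the gates $p_j^\sigma$ and at one robot of each $a_j$ with $j<k$. In both cases, the edge opposite the master in the cyclic order is the master's incoming wire.

### C. The Environment

Let $\rho_j=\max\{\mu_j^2,\ n_02^{-2(k-j)/3}\}$, and set
$$
L_j=8\lceil K\rho_j\rceil,\quad M_j=2\lceil K^22^j/\rho_j\rceil,\quad \ell_j=\lceil K^2n_0/\mu_j^2\rceil,\quad B_j=\lceil K^3\Phi_0/\mu_j^2\rceil .
$$
From $\mu_j\le 1+j$, $\mu_j\le1+k-j$, $\mu_j^4\le n_0$, and $n_0^2<2^{k+1}\le2n_0\Phi_0$, we obtain
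$$
\rho_j^2=O(\epsilon_j),\qquad \rho_j=O(n_0/\mu_j^2),\qquad 2^j/\rho_j\le\min\{\epsilon_j,\ \Phi_02^{-(k-j)/3}\}.
$$
Consequently,
$$
L_jM_j=\Theta(K^32^j),\qquad L_j^2+M_j=O(K^2\epsilon_j),\tag{1}
$$
$$
L_j=O(\min\{M_j,\ell_j\}/K),\qquad M_j+\ell_j=O(B_j/K).\tag{2}
$$
Each parameter changes by a bounded factor between consecutive levels, and $\frac12\le M_{j+1}/M_j\le8$.

A *weight* of mass $m$ is a connected subgraph of mass $m$ and diameter $O(\sqrt n)$ which hangs from one vertex by a single edge. All vertices outside weights have priority one. The environment has the following parts.

**Rings.** A robot of level $j$ has a cycle of length $4L_j$, with two antipodal vertices called its north and south poles. The *height* of a ring vertex is $L_j$ minus its distance to the north pole.

**Corridors and tokens.** For a variable $e$ joining robots $i$ and $i'$, a path called corridor $e$ joins a *port* on ring $i$ to a port on ring $i'$. Its *junction* is the vertex at distances $\ell_{ie}$ and $\ell_{i'e}$ from these ports. A weight called the *token* hangs at the junction. For $e$ of level $j$, the token's mass $m_e$ is

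- $M_j$ if $e$ is a wire;
- $100M_j$ if $e$ is $p_j^\sigma$ or $u_j^\sigma$;
- $10^4M_j$ if $e$ is $y_j$, $c_j$, or $a_j$.

At a robot with master $g$, the other tokens thus have total mass less than $m_g/4$.

**Counterweights and anchors.** Antipodal to the port of $e$ on ring $i$ hangs a weight of mass $\ell_{ie}$, increased by $m_e/2$ if $e$ is the master. Two more weights, the *anchors*, hang at another antipodal pair. Each anchor has mass $B_j$, where $j$ is the level of the robot.

It remains to choose the ports and corridor lengths. Give the two ends of each variable $e$ opposite signs $s_{ie}=-s_{i'e}$, and put $o_{ie}=(1+s_{ie}x_e)/2$. This will be the indicator that robot $i$ owns token $e$.

Consider a robot $i$ of level $j$ with master $g$. The port of $g$ is the north pole, of height $t_{ig}=L_j$. Every other port has height
$$
t_{ie}=2\gamma K^3J_{eg}s_{ie}s_{ig}/m_e+O(1).\tag{3}
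$$
Here $\gamma>0$ is an absolute constant, chosen by (1) so that $|t_{ie}|\le L_j/2$.

The ports can be arranged in the cyclic order of the plane robot graph. Choose the signs of gates arbitrarily, and choose the sign of each wire so that its height at the robot of its head is negative. Put the two neighbors of the master in the cyclic order on different halves of the ring. At a robot of degree four, the incoming wire has the largest value of $|J_{eg}|/m_e$. Its port is therefore the lowest and lies between the other two, as required. The $O(1)$ term in (3) lets us place all attachment points at distinct multiples of eight steps from the north pole, without changing this order.

Let $\tilde m_{ie}=m_eo_{ie}$ for $e\ne g$, and $\tilde m_{ig}=m_g(o_{ig}-\frac12)$. With $g$ and $j$ depending on $i$, define
$$
\tilde{\mathcal H}(x)=\sum_i\sum_{e\ni i}\Big[\tilde m_{ie}\,(L_j-t_{ie}s_{ig}x_g)+m_eo_{ie}\ell_{ie}\Big].
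$$
This is a polynomial of degree two. By (3), its coefficient of $x_ex_g$ is $-\gamma K^3J_{eg}+O(M_j)$. Its coefficient of $x_e$ is $m_es_{ie}(\ell_{ie}-\ell_{i'e})/2$ plus a term of size $O(L_jM_j)$ which does not depend on corridor lengths.

For $e$ of level $j$, we may therefore choose $\ell_{ie},\ell_{i'e}=\ell_j+O(L_j)$ so that the coefficient of $x_e$ is $-\gamma K^3\theta_e+O(M_j)$. Changing either length by one preserves this estimate. Each variable has a bounded number of couplings, so
$$
\text{flipping }x_e\text{ changes }\tilde{\mathcal H}\text{ by }\ 2\gamma K^3x_ef_e+O(M_j).\tag{4}
$$

**Lemma V.2 (Grid Layout).** *For large $K$ and $n$, this environment can be realized as an occupancy grid with at most $n$ vertices and integer priorities of total at most $\Phi$. If $\Phi=n$, all priorities can equal one.*

The proof is in Appendix C. We number the vertices so that the rings appear in the order of the robots' identifiers.

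### D. Exchanges as Updates

A partition is *regular* if each robot $i$ owns exactly the following:

- its ring, counterweights, and anchors;
- the first $\ell_{ie}+\delta_{ie}$ vertices beyond the port on each of its corridors $e$, where $|\delta_{ie}|\le C_1L_j$ for $e$ of level $j$;
- the tokens whose junctions it owns.

The absolute constant $C_1$ is chosen so that this bound holds whenever corridor $e$ is divided by distance to two centers, one on each of its rings. Such a constant exists because $\ell_{ie}-\ell_{i'e}=O(L_j)$. Note that $\delta_{ie}+\delta_{i'e}=-1$. Token ownership assigns a state $x$ to each regular partition.

**Lemma V.3 (Simulation).** *Let $K$ be large enough. Suppose that the two robots on a corridor $e$ of level $j$ apply the rule to a regular partition with $|f_e(x)|\ge\epsilon_j$. The result is regular, and its state is obtained by updating $e$.*

*Suppose also that $e$ is the master of both robots, that they have applied the rule before, and that $x_e$ does not change. Then the partition does not change.*

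*Proof.* Let $U$ be the union of the two regions. It has diameter $O(\ell_j)$. By (2), its mass outside the anchors is $O(B_j/K)$, and each ring with its anchors has diameter $O(\ell_j/K)$. Placing one center on each ring thus gives $F_U=O(B_j\ell_j/K)$.

A minimizing pair must therefore have a center within distance $O(\ell_j/K)$ of each ring, since otherwise the anchors alone would cost more. The rings are at least $\ell_j$ apart and are joined in $U$ only by corridor $e$. The two resulting connected sets are consequently obtained by cutting this corridor at one edge.

Each center is a centroid of its set. Every piece hanging from a ring has less than half the mass of the set, because the two anchors are equally heavy and all other pieces are lighter. Moving a center from such a piece to its attachment vertex would lower the cost. Hence both centers lie on their rings. By the vertex numbering and the lexicographic scan, each robot keeps its ring. The result is regular.

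We now compute the cost of a regular region $P_i$ with master $g$. Its centroid lies on its ring by the preceding argument. On a ring, the distances from a vertex $\xi$ to two antipodal vertices have constant sum. Writing $q_{ie}$ for the ports, we obtain
$$
\begin{aligned}
\mathcal H_{\rm one}(\xi;P_i)={}&\text{const}+\sum_{e\ni i}(\tilde m_{ie}+\delta_{ie})\,d_{P_i}(\xi,q_{ie})\\
&+\sum_{e\ni i}\Big[\binom{\ell_{ie}+\delta_{ie}+1}{2}+o_{ie}(m_e\ell_{ie}+I_e)\Big],
\end{aligned}
$$
where $I_e$ is the cost of serving token $e$ from its junction.

In the first sum, the master's coefficient is $\pm m_g/2+O(L_j)$. By (2), its magnitude exceeds the sum of the magnitudes of the other coefficients. The centroid is therefore the north pole if $o_{ig}=1$, and the south pole otherwise. Its distance to $q_{ie}$ is the factor multiplying $\tilde m_{ie}$ in $\tilde{\mathcal H}$.

The terms $o_{ie}I_e$ at the two ends of a corridor have constant sum. The two binomial terms sum to a constant plus $(\ell_{ie}-\ell_{i'e})\delta_{ie}+O(L_j^2)$, hence to a constant plus $O(L_j^2)$. Each term $\delta_{ie}d_{P_i}(\xi,q_{ie})$ is also $O(L_j^2)$.

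Thus, by (1) and (4), any regular change of the cut on corridor $e$ which flips $x_e$ changes $\mathcal H$ by
$$
2\gamma K^3x_ef_e+O(K^2\epsilon_j).
$$
For large $K$, this has the sign of $x_ef_e$. Both values of $x_e$ are available, and the rule returns a cheapest division. It therefore chooses $x_e=\operatorname{sign}f_e$.

For the last statement, both centroids depend only on $x_e$. The cost difference between two cuts with the same $x_e$ is then independent of the other corridors. The present cut was best for this value of $x_e$ after the previous application of the rule, so it still is. ∎

We now fix $K$.

### E. Proof of the Lower Bounds

Take a regular partition whose state has block $k$ at rest in state $-1$. Apply the rule once on corridors $y_0$ and $c_0$, which leaves the state unchanged. The result is our initial partition.

*Proof of Theorem III.3, statement 1.* By Lemmas V.1 and V.3, applications of the rule to adjacent regions act as updates of the network. At a pairwise-optimal partition, no update changes the state. The sequence can then be extended, with no further flips, to one in which every variable appears infinitely often. By Lemma V.1, it already contains $2^k=\Omega(n\Phi)$ rounds. ∎

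The *zone* of a corridor of level $j$ consists of its token and its vertices within distance $C_1L_j$ of the junction. Under a confined algorithm, a robot stays in the union of its region and the zones of its corridors. Distinct zones are at distance $\Omega(n^{4/5})$. Hence, for large $n$, two adjacent robots can communicate only when both are within distance $r$ of their common zone.

Let $i$ and $i'$ be the robots on corridor $z$. Their only other corridors are $y_0$ and $c_0$, respectively. All three corridors have length $\Theta(n)$, while their zones have $O(1)$ vertices because $L_0,M_0=O(1)$.

*Proof of statement 2.* In each round, robot $i$ communicates near the zone of $y_0$ and later near the zone of $z$. These zones are $\Omega(n)$ apart, so each round takes time $\Omega(n)$. ∎

The remaining statement uses the following lemma, proved in Appendix B.

**Lemma V.4 (Slow Meetings).** *Hold a regular partition fixed. From any state of their motion arising in the algorithm, the expected time until $i$ and $i'$ communicate under the Random Destination & Wait Motion Protocol is $\Omega(n^4)$.*

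*Proof of statement 3.* By Theorem III.2, all $2^k$ rounds occur almost surely. In each round, consider the interval from the flip of $y_0$ to the flip of $z$. It ends at the next communication between $i$ and $i'$. Neither $y_0$ nor $c_0$ flips inside it, so the last statement of Lemma V.3 shows that $P_i$ and $P_{i'}$ stay fixed. By Lemma V.4, its conditional expected length is $\Omega(n^4)$. These $2^k$ intervals are disjoint, and therefore $\mathbb E[T]=\Omega(n^5\Phi)$. ∎

## VI. Conclusion

For unit lengths and integer priorities with $n\le\Phi\le2^{n^{1/10}}$, the worst-case expected convergence time of the algorithm of [1] is $\Theta(n^5\Phi)$. Of this, a factor $n\Phi$ comes from the partitioning rule, and a factor $n$ comes from keeping robots in their territories. The remaining factor $n^3$ comes from random meetings, and the Baton Protocol removes it.

These results concern speed and leave the quality guarantee of [1] unchanged. We do not know whether the same lower bounds hold for a fixed number of robots, or whether time $O(n^2\Phi)$ is possible for a confined algorithm whose messages describe only the sender's region.

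## Appendix A

*Proof of Lemma IV.1.* Fix adjacent vertices $a\in P_i$ and $b\in P_j$. Let $m=|P_i|$ and $h=\tau+2w/v$, so that $h\le\kappa\tau$. Each robot makes a fresh draw within time $R$. We first set aside some randomness in the motion of $i$. We then find visits to $a$ and $b$ which begin within time $h$ of each other, and use the reserved randomness to make them overlap.

*A random delay.* Call a draw of $i$ *idle* if it returns the robot's current vertex. Let $Z$ count the idle draws before the $\kappa^2(m-1)$-th non-idle draw. Then $Z$ is independent of these non-idle destinations, of all later draws, and of the motion of $j$. It is negative binomial, with mean $\kappa^2$, variance at most $2\kappa^2$, and
$$
\frac{\mathbb P[Z=z+1]}{\mathbb P[Z=z]}=\frac{z+\kappa^2(m-1)}{m(z+1)}.
$$
Its mode is $z_0=\kappa^2-1$. Chebyshev's inequality gives $\mathbb P[|Z-\kappa^2|<2\kappa]\ge\frac12$, so $\mathbb P[Z=z_0]\ge1/(8\kappa)$. For $z_0\le z<z_0+\kappa$, the displayed ratio is at least
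$$
\frac{\kappa^2-1/2}{\kappa^2+\kappa-1}\ge\frac{\kappa}{\kappa+1}.
$$
Therefore
$$
\mathbb P[Z=z_0+l]\ge\frac1{8e\kappa}\qquad(0\le l\le\kappa).\tag{5}
$$

Define a *reference motion* of $i$ by replacing these $Z$ idle draws with $z_0$ idle draws. It is independent of $Z$. After this initial stretch, the true motion is the reference motion delayed by $(Z-z_0)\tau$.

*Nearly simultaneous visits.* Consider the reference motion after its initial stretch. We reveal the draws of the two robots one at a time. If the next unrevealed draw of $i$ is made at time $t$ from vertex $p$, put $A_i=t+d_{P_i}(p,a)/v$. This is its arrival time if it draws $a$. Define $A_j$ in the same way using $b$. Initially, both are at most $(n\kappa^2+2)R$.

Revealing a destination $q$ increases $A_i$ by $\tau+D(q)/v\le R$, where
$$
D(q)=d_{P_i}(p,q)+d_{P_i}(q,a)-d_{P_i}(p,a)\ge0 .
$$
The function $D$ vanishes at $p$ and changes by at most $2w$ across an edge of $P_i$. A *trial* consists of four steps.

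1. Reveal draws of $j$ until $A_j\ge A_i$.
2. While $A_j-A_i>\tau+\max_qD(q)/v$, reveal a draw of $i$ and recompute $D$. This preserves $A_j\ge A_i$.
3. If $A_j-A_i>h$, reveal one more draw of $i$.
4. Reveal one draw of each robot.

If step 3 requires a draw, then $v(A_j-A_i-\tau)$ lies in $(2w,\max D]$. On a path from $p$ to a maximizer of $D$, some vertex $q$ satisfies
$$
0\le v(A_j-A_i-\tau)-D(q)\le2w .
$$
Thus $0\le A_j-A_i\le h$ after step 3 with conditional probability at least $1/n$. Step 4 draws $a$ and $b$ with probability at least $1/n^2$. Call the trial successful if both events occur.

Among $n^3$ trials, at least one succeeds with probability at least $1/2$. Each trial increases $\max\{A_i,A_j\}$ by at most $3R$, so this maximum stays at most $\Delta$. A success gives a wait of the reference motion at $a$ starting at a time $s$, and a wait of $j$ at $b$ starting at a time $s'\in[s,s+h]$, with $s'+\tau\le\Delta$.

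*Overlap.* For the first success, choose $l\in\{0,\dots,\kappa\}$ with $|s+l\tau-s'|\le\tau/2$. This choice is independent of $Z$. If $Z=z_0+l$, the true waits overlap for at least $\tau/2$ before time $\Delta$. By (5), the robots communicate with probability at least
$$
\frac12\cdot\frac1{8e\kappa}\cdot(1-e^{-\lambda\tau/2})\ge\alpha .\qquad∎
$$

## Appendix B

*Proof of Lemma V.4.* Call the set of points within distance $r$ of the zone of $z$ the *tip*. Let $\pi_i(t)$ be the probability that robot $i$ is in the tip at time $t$. We first show that
$$
\pi_i(t)\le g_i(t)+O(n^{-2}),\qquad \int_0^\infty g_i(t)\,dt=O(1),\tag{6}
$$
for some nonnegative function $g_i$.

The region $P_i$ has $\Theta(n)$ vertices. Its intersection with the tip is a dead end with $O(1)$ vertices, so a trip enters the tip only if it starts or ends there. Each trip with its wait spends time $O(1)$ in the tip, as does any action in progress at time zero.

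Let $I$ and $I'$ be the first and third quarters of robot $i$'s part of corridor $z$, counted from the port. Group the fresh destinations $q_1,q_2,\dots$ into consecutive triples. A triple is *good* if it lies in $I\times I'\times I$. Triples are good independently with probability $\Omega(1)$, and a good triple takes time $\Omega(n)$.

Let $q_\nu$ be the last destination of the first good triple. Let $g_i(t)$ be the probability that, at time $t$, the robot is in the tip and has not yet completed the trip to $q_\nu$. Since $\mathbb E[\nu]=O(1)$, the integral of $g_i$ is $O(1)$.

Given $\nu$ and all other destinations, $q_{\nu-1}$ is uniform on $I'$. Define a reference motion by replacing it with the first vertex of $I'$. From the arrival at $q_\nu$ onward, the true motion is the reference motion with an independent delay, uniform on
$$
\{0,\ 2/v,\ \dots,\ 2(|I'|-1)/v\}.
$$

After that arrival, the robot can be in the tip at time $t$ only if it reaches a destination in the tip within time $O(1)$ of $t$. In the reference motion, the corresponding draw must be made in a fixed window of length $O(n)$. We use three estimates.

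- The expected number of draws after the $\nu$-th in this window is $O(1)$. Indeed, regroup the draws into triples from the first such draw. A bounded number of good triples exhausts the window.
- Given its past, each of these draws lands in the tip with probability $O(1/n)$.
- The independent delay brings a given arrival within time $O(1)$ of $t$ with probability $O(1/n)$.

Their product gives (6). The same argument applies to $i'$.

Given their initial states, the two robots move independently. The time $V$ which they spend in range during $[0,n^4]$ therefore satisfies
$$
\mathbb E[V]\le\int_0^{n^4}\pi_i\pi_{i'}\,dt\le\int_0^{n^4}\big(g_i+g_{i'}+O(n^{-4})\big)\,dt=O(1).
$$
By Jensen's inequality, the probability of no communication in this interval is $\mathbb E[e^{-\lambda V}]\ge e^{-\lambda\mathbb E[V]}=\Omega(1)$. ∎

## Appendix C

*Proof of Lemma V.2.* Let $S=\lceil\sqrt n\rceil$. We use two devices.

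First, a straight run of at least $5S$ edges can be lengthened by any even number up to $2n$. Replace it by a square wave on one side, with at most $S$ bumps of width two and height at most $S$. Keep the bumps two columns apart and away from the ends. The result is an induced path.

Second, a weight is drawn as a stalk of length $O(S)$, which is a single cell in the case of a token. If $\Phi>n$, the last cell carries the remaining mass. If $\Phi=n$, the remaining mass consists of unit cells filling an $S\times S$ square row by row, starting at the stalk. Counterweights and anchors have mass $\Omega(n^{4/5})$, which exceeds the length of their stalks.

*Rings.* Cut a ring at two antipodal vertices, each four steps past a pole. Draw one half by starting in row $0$, stepping up to row $1$, running to the right, and stepping down. Whenever a stretch between consecutive attachment points or corners is longer than $5S+1$, draw it as a square wave above a run of $5S$ or $5S+1$ edges, according to parity. Draw the other half as the image of the first under a half-turn. This is consistent because the attachment points come in antipodal pairs.

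The ring now fits in a box of side $O(S)$. It has at most ten attachment points, and from each a vertical path leaves the box without touching any other part. Within a surrounding frame of width $O(S)$, extend these paths along separate concentric lanes, preserving their cyclic order. End the paths for weights there, each beside its own free square. The at most four corridor paths can then leave through any prescribed side midpoints of the frame which have the same cyclic order.

*Corridors.* A connected plane graph with $m$ vertices and maximum degree four has an orthogonal grid drawing of area $O(m^2)$ with the same embedding [17]. Apply this to the robot graph and magnify the drawing by a sufficiently large multiple of $S$. Replace each vertex by its framed ring. The cyclic orders agree by Section V-C.

Every corridor now has length $O(k^2S)=O(n^{7/10})$, whereas the required half-lengths are $\Omega(n^{4/5})$. On a free straight stretch of each corridor, place the junction and its token, with a square wave before it and another after it. This realizes both half-lengths to within one, which Section V-C allows. The counterweight masses are taken from the realized lengths.

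*Size.* Since $\sum_j\mu_j^{-2}=O(1)$, the rings, corridors, and stalks use $O(K^2n_0+kS)=O(n/K^2)$ cells. By (2), the total mass is $O(\sum_jB_j)=O(\Phi/K)$. For large $K$, these are at most $n$ and $\Phi$, respectively. When $\Phi=n$, the number of cells equals the total mass. ∎

## Appendix D

We use a theorem of Dumrauf and Monien [18] on the problem $(6,2,2)$-MCA. Consider a sum of integer-valued constraints, each given by a table on at most six Boolean variables, with each variable in at most two constraints. Finding an assignment which no single flip improves is PLS-complete.

*Proof of Proposition III.6.* Membership in PLS follows from Proposition III.1, since an initial partition and the outcome of the rule can be computed in polynomial time.

For hardness, we may assume that the sum $\sum_{i=1}^Nc_i$ is to be minimized, with $0\le c_i<W$ for an integer $W$. By adding zero constraints, we may also assume that each variable occurs in exactly two constraints. Read its value as a choice of which constraint *owns* it. Then $c_i$ is a function of the owned subset of its variable set $V_i$.

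Construct a complete graph with a vertex for each variable, a *marker* for each constraint $i$, and a *site* $(i,A)$ for each $A\subset V_i$. Let $n$ be the number of vertices, $L=8W$, and $\ell=100n^2L$. Sites have priority $10n$, and the other vertices have priority one. The edge lengths are:

- $L$ between two sites of the same constraint;
- $\ell+c_i(A)+W|A|$ between $(i,A)$ and marker $i$;
- $\ell-W$ between $(i,A)$ and a variable in $A$;
- $\ell+W$ between $(i,A)$ and a variable in $V_i\setminus A$;
- $\ell+L$ otherwise.

These lengths satisfy the triangle inequality, so they are the distances in every induced subgraph.

Take a pairwise-optimal partition with $N$ regions, and fix a centroid of each. All regions are adjacent, so each vertex belongs to a nearest centroid. A region with $s\ge1$ sites has its centroid at a site, because
$$
(10n(s-1)+n)(\ell+L)<10ns(\ell-L).
$$

Suppose that some constraint has no centroid among its sites, and let $q$ be one of them. There are two cases.

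1. *Some centroid is not a site.* Its region contains no site. Pair this region with the owner of $q$, and move this centroid to $q$. This saves at least $10n(\ell-L)$ and costs at most $n(\ell+L)$.
2. *All centroids are sites.* Some constraint has at least two, and its marker belongs to one of them. Pair that region with a second one centered in the same constraint, and move the second centroid to the marker. This saves at least $\ell$ and costs at most $10n^2L$.

Both cases contradict pairwise optimality. Hence each constraint $i$ has exactly one centroid. Its region consists of its sites, its marker, and a set $S_i\subset V_i$, and the sets $S_i$ define an assignment. Serving this region from $(i,A)$ costs
$$
\text{const}_i+\ell|S_i|+c_i(A)+W\,|A\,\triangle\,S_i|,
$$
where $\triangle$ denotes symmetric difference. The minimum is at $A=S_i$. The cost of any partition of this form is therefore a constant plus $\sum_ic_i(S_i)$.

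An improving flip would lower this cost by moving one vertex between two regions. No such move exists, so the assignment is locally optimal. ∎
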